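\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\oned}{M^{1}}
\newcommand{\md}{M^{m}}
\newcommand{\tip}{\mathrm{tip}}
\newcommand{\Ratio}{\mathrm{Ratio}}

\begin{document}

\title{A Short Proof of the Stable-State Welfare Theorem\\
for Multi-dimensional Blockchain Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A blockchain can charge for the resources that a transaction uses either
through one price on their weighted sum or through one price per resource.
Kiayias, Koutsoupias, Panagiotakos and Zioga compared the two options for
EIP-1559-style mechanisms with tip-maximizing block producers. With at least
two resources, separate prices give strictly higher welfare, provided that
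the prices of both mechanisms are positive and stable, the mempool is the
same, users bid truthfully, and the gas limit enforces every resource limit.

We prove this theorem in a few lines, by evaluating both blocks at the
multi-dimensional prices and observing that a maximum of two or more positive
numbers is less than their sum. The proof has no case analysis and never asks
which transactions the blocks share. Under the same hypotheses, it also gives
a tight lower bound on the welfare gap: the base fees burned on all resources
except the one that burns the most.
\end{abstract}

\section{Introduction}

Every node of a blockchain has to download, execute and store each block, so a
block can use only a bounded amount of bandwidth, computation and storage.
Fees decide which transactions receive these resources. Ethereum's
EIP-1559~\cite{eip1559} merges the resources into one unit, gas, and moves the
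price of gas up or down to keep consumption near a target. This is
\emph{one-dimensional} pricing. Under \emph{multi-dimensional} pricing, each
resource has a target and a price of its own.

Kiayias, Koutsoupias, Panagiotakos and Zioga~\cite{kkpz} compare the two
designs. Their main theorem says that once prices have settled, the
multi-dimensional mechanism generates strictly more welfare. Its proof splits
the two blocks into their intersection and two differences, and introduces
residual targets for gas and for each resource. It shows by contradiction that
one of the differences is nonempty, and argues that the multi-dimensional block
contains every transaction able to pay. It then compares the residual targets
and bounds the value of each difference in terms of them.

This paper gives a proof that needs none of these steps. It works with block
totals, and one inequality does two jobs: it shows that the one-dimensional
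block fits in the multi-dimensional mechanism, and that it would burn strictly
less there than the block actually chosen.

\medskip
\noindent
\textbf{Our Results.}
We work in the model of~\cite{kkpz}, with $m\geq 2$ resources, positive base
fees and tip-maximizing block producers.

\begin{itemize}
\item \emph{Welfare.}
We reprove \cite[Theorem~1]{kkpz} under its original hypotheses: stable
prices, a common mempool, truthful users and safety. The proof shows in
addition that the welfare gap is at least $\sum_i r_iT_i-\max_i r_iT_i$, where
$r_i$ and $T_i$ are the base fee and target of resource $i$
(Theorem~\ref{thm:welfare}). No better bound in terms of these parameters is
possible.

\item \emph{Stabilization Time.}
As a separate, secondary point, we replace the recurrence behind
\cite[Theorem~2]{kkpz} by one use of Markov's inequality
(Theorem~\ref{thm:time}). As in the original proof, the stabilization times of
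the resource prices are independent, and each is close in distribution to that
of the gas price.
\end{itemize}

The remaining result of~\cite{kkpz}, on the hardness of revenue maximization,
is not treated here.

\paragraph{Related work.}
The closest work is~\cite{kkpz}, to which the model and both comparisons are
due; we know of no other proof of its welfare theorem. Writing value as surplus
plus the cost of resources is a classical idea. It underlies the first welfare
theorem of economics, and Everett's observation~\cite{everett} that a maximizer
of value minus priced consumption is optimal among the choices that consume no
more. Diamandis et al.~\cite{diamandis} and Angeris et al.~\cite{angeris}
develop this Lagrangian view for multi-dimensional blockchain fees. The fact
that a safe gas limit admits only a simplex inside the box of resource limits
is the starting point of Lavee et al.~\cite[Figure~1]{lavee}, who study
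throughput. Our contribution is to combine these two ideas. Everett's principle
on its own yields a weak inequality, whereas pricing the simplex yields
strictness and the tight gap in a single step. No result of these papers is
used in our proofs.

In other directions, Ben Eliezer and Nisan~\cite{beneliezer} bound the welfare
of multi-dimensional EIP-1559 against the offline optimum for patient users,
and Wu et al.~\cite{wu} compare the two kinds of pricing in simulations
calibrated on Ethereum data.

\paragraph{Organization.}
Section~\ref{sec:prelim} recalls the two mechanisms, and
Section~\ref{sec:welfare} proves the welfare theorem.
Section~\ref{sec:time} deals with stabilization time, and
Section~\ref{sec:conclusions} closes with an extension and an open question.

\section{Preliminaries}\label{sec:prelim}

\subsection{Blockchain protocols and transactions}

We recall the part of the model of~\cite{kkpz} that we need; it builds on that
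of Roughgarden~\cite{roughgarden}. There are $m\geq2$ resources. A transaction
$tx_j$ has a value $v_j$, a bid $b_j$, and a consumption $c_i^j\geq0$ of each
resource $i\in[m]$. A block is a subset of the \emph{mempool}, the finite set
of pending transactions. The \emph{welfare} of a block $B$ and its consumption
of resource $i$ are
\[
W(B):=\sum_{tx_j\in B}v_j,
\qquad
c_i(B):=\sum_{tx_j\in B}c_i^j .
\]

\paragraph{Resource bounds.}
Each resource $i$ comes with a limit $G_i>0$, which a mechanism must enforce
whatever transactions are submitted.

\begin{assumption}[Safety]\label{ass:safety}
Every nonnegative consumption vector allowed by the block size constraints of
the mechanism uses at most $G_i$ units of resource $i$, for all $i\in[m]$.
\end{assumption}

\subsection{The one-dimensional mechanism}

The mechanism $\oned$ fixes weights $w_i>0$, a gas limit $G>0$ and a target
$T:=G/2$. The \emph{gas} of a block is $g(B):=\sum_i w_ic_i(B)$, and the
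current \emph{base fee} per unit of gas is $r$. A block is valid if
$g(B)\leq G$ and each of its transactions bids at least $r\sum_iw_ic_i^j$. This
amount is burned. The rest of the bid is a tip to the block producer, who
selects a valid block with the largest total tip. After block $B$, the base fee
becomes
\begin{equation}\label{eq:update1}
r\cdot\Bigl(1+\frac18\cdot\frac{g(B)-T}{T}\Bigr).
\end{equation}

The gas limit allows $G/w_i$ units of resource $i$ when nothing else is
consumed. Safety therefore requires $G/w_i\leq G_i$, which is also the form in
which it is used in~\cite{kkpz}. With $T_i:=G_i/2$, this reads
\begin{equation}\label{eq:safe}
\frac{1}{T_i}\leq\frac{w_i}{T}\qquad\text{for all }i\in[m].
\end{equation}

\subsection{The multi-dimensional mechanism}

The mechanism $\md$ gives resource $i$ the target $T_i$ and its own base fee
$r_i$. An included transaction $tx_j$ burns $\sum_ir_ic_i^j$ and leaves the
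producer $\tip_j:=b_j-\sum_ir_ic_i^j$. We write
$\tip(B):=\sum_{tx_j\in B}\tip_j$ for \emph{any} set $B$ of transactions. This
notation always refers to the prices of $\md$, and its terms may be negative.

\begin{definition}[Allocation rule]\label{def:allocation}
A block $B$ is valid for $\md$ if $c_i(B)\leq G_i$ for all $i\in[m]$ and
$\tip_j\geq0$ for all $tx_j\in B$. The producer selects a valid block that
maximizes $\tip(B)$, breaking ties arbitrarily.
\end{definition}

After block $B$, the base fee of resource $i$ becomes
\begin{equation}\label{eq:updatem}
r_i\cdot\Bigl(1+\frac18\cdot\frac{c_i(B)-T_i}{T_i}\Bigr).
\end{equation}
In both mechanisms the base fees start positive, and they stay positive because
each update multiplies them by at least $7/8$.\footnote{Positive fees and
$m\geq2$ are implicit in~\cite{kkpz}, and the theorem fails if either is
dropped. For $m=1$, $w_1=1$ and $G=G_1$, the mechanisms coincide. For a zero
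gas fee, which is trivially stable, take $m=2$, all weights and targets equal
to $1$, and transactions with consumptions $(1,0),(1,0),(0,1)$ and values
$5,3,2$. Then $\oned$ has welfare $8$, while $\md$ is stable at fees $(4,1)$
with welfare $7$.}

\section{Welfare Comparison in the Stable State}\label{sec:welfare}

Let $B^1$ and $B^m$ be the blocks produced by $\oned$ and $\md$. Prices are
\emph{stable} if the updates that follow these blocks leave them unchanged, and
users are \emph{truthful} if $b_j=v_j$ for every $j$.

The idea is to charge both blocks the prices of $\md$, so that the welfare of
each is its tip plus its burn. The block $B^m$ does at least as well on tips,
since it was chosen to maximize them. It does strictly better on burn, since it
fills all $m$ targets, while the fractions of the targets that $B^1$ fills add
up to at most one.

\begin{theorem}\label{thm:welfare}
Let $m\geq2$ and let all base fees be positive. Suppose that
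(i)~both mechanisms have stable prices,
(ii)~they draw on the same mempool,
(iii)~users are truthful, and
(iv)~Assumption~\ref{ass:safety} holds.
Then $\md$ generates strictly more welfare than $\oned$. More precisely,
\[
W(B^m)-W(B^1)\;\geq\;\sum_{i\in[m]}r_iT_i-\max_{i\in[m]}r_iT_i\;>\;0 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:update1} and \eqref{eq:updatem}, stability means that $g(B^1)=T$
and $c_i(B^m)=T_i$ for all $i$. So \eqref{eq:safe} gives
\begin{equation}\label{eq:simplex}
\sum_i\frac{c_i(B^1)}{T_i}\;\leq\;\frac{g(B^1)}{T}\;=\;1 .
\end{equation}
In particular, $B^1$ respects every limit $G_i$. Deleting its transactions with
$\tip_j<0$ leaves a block that is valid for $\md$ and has no smaller tip, so
$\tip(B^1)\leq\tip(B^m)$ by Definition~\ref{def:allocation}. Since bids equal
values, this and \eqref{eq:simplex} give
\begin{align*}
W(B^1)&=\tip(B^1)+\sum_i r_iT_i\cdot\frac{c_i(B^1)}{T_i}
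       \;\leq\;\tip(B^m)+\max_i r_iT_i,\\
W(B^m)&=\tip(B^m)+\sum_i r_iT_i .
\end{align*}
Subtracting gives the bound, which is positive because a sum of $m\geq2$
positive numbers exceeds their maximum.
\end{proof}

It is observed in~\cite{kkpz} that the welfare gap has no upper bound.
Theorem~\ref{thm:welfare} settles how small it can be. Fix any positive $r_i$
and $T_i$, numbered so that $r_1T_1$ is the largest product, and let
$\varepsilon>0$. Take $w_i=1/T_i$ and $T=1$, which is safe. The mempool has $m$
transactions, where $tx_i$ consumes $T_i$ units of resource $i$ and nothing
else, and hence one unit of gas. Set
\[
v_1=r_1T_1+3\varepsilon,\qquad
v_i=r_iT_i+\varepsilon\quad(i\geq2),\qquad
r=r_1T_1+2\varepsilon .
\]
In $\md$ all tips are positive and all transactions are included. In $\oned$
only $tx_1$ can pay, and it is included. Both mechanisms are stable, and the
gap is $\sum_{i\geq2}r_iT_i+(m-1)\varepsilon$, which tends to the bound of the
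theorem as $\varepsilon\to0$.

\section{Stabilization time}\label{sec:time}

The second comparison in~\cite{kkpz} concerns recovery from a demand shock. Let
the nonnegative random variables $Z$ and $Z_i$ be the times at which the gas
price of $\oned$ and the $i$-th price of $\md$ become stable again, with
$0<\mathbb{E}[Z]<\infty$. The time $Z^m$ at which all prices of $\md$ are
stable is at least $\max_iZ_i$. The quantity of interest is
$\Ratio_m:=\mathbb{E}[Z^m]/\mathbb{E}[Z]$.

In~\cite{kkpz}, the demand for a resource is assumed to depend only on its own
price. The sole use of that assumption is to infer that the $Z_i$ are
independent, and we take independence as its formal meaning. The other
assumption of~\cite{kkpz} is unchanged.

\begin{assumption}\label{ass:time}
The variables $Z_1,\dots,Z_m$ are mutually independent, and each is within
statistical distance $\delta\in[0,1)$ of $Z$.
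\end{assumption}

One slow price is enough to make $\md$ slow, so it suffices to estimate the
probability that some price is slow.

\begin{theorem}[Expectation Ratio]\label{thm:time}
Suppose that Assumption~\ref{ass:time} holds. Let $c>0$ be such that
$p:=\mathbb{P}[Z\geq(1+c)\mathbb{E}[Z]]$ is positive, and let
$s:=\max\{p-\delta,0\}$. Then
\[
\Ratio_m\;\geq\;(1+c)\bigl(1-(1-s)^m\bigr)
\;\geq\;(1+c)\bigl(1-(1-p-\delta)^{m-1}\bigr)\frac{p-\delta}{p+\delta}.
\]
\end{theorem}

\begin{proof}
Put $k:=(1+c)\mathbb{E}[Z]$. The events $Z_i\geq k$ are independent, and each
has probability at least $s$. Markov's inequality gives
\[
\mathbb{E}[Z^m]\;\geq\;k\cdot\mathbb{P}\bigl[\max_iZ_i\geq k\bigr]
\;\geq\;k\bigl(1-(1-s)^m\bigr),
\]
which is the first inequality. For the second, put $b:=1-p-\delta\in(-1,1)$. If
$p\leq\delta$, its right-hand side is nonpositive. Otherwise
$|b|\leq1-p+\delta=1-s$, and
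\[
1-(1-s)^m=s\sum_{\ell=0}^{m-1}(1-s)^\ell
\;\geq\;s\sum_{\ell=0}^{m-2}b^\ell
=(1-b^{m-1})\frac{p-\delta}{p+\delta}.\qedhere
\]
\end{proof}

The second inequality serves only for comparison: its right-hand side is the
bound reached at the end of the proof of \cite[Theorem~2]{kkpz}. Replacing the
numerator $p-\delta$ by $p$ changes it by at most $2(1+c)\delta/p$, which is
the $O(\delta/p)$ term in the statement of that theorem.

\section{Conclusions and Open Questions}\label{sec:conclusions}

At stable prices, the advantage of $\md$ comes down to
Inequality~\eqref{eq:simplex}: a safe gas target lets a block fill one resource
target in total, while separate prices fill all $m$.

\paragraph{An unstable gas price.}
The proof of Theorem~\ref{thm:welfare} uses nothing about $B^1$ except its gas.
For an arbitrary valid block of $\oned$, the sum in \eqref{eq:simplex} is at
most $G/T=2$, so the block still respects the limits $G_i=2T_i$. With the other
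hypotheses unchanged, the same lines give
$W(B^m)-W(B^1)\geq\sum_ir_iT_i-2\max_ir_iT_i$. Thus, if each resource accounts
for less than half of the burn of a stable $\md$, its block has higher welfare
than every valid block of $\oned$, at any gas price.

\paragraph{Diverging mempools.}
When excluded transactions wait for later blocks, the two mechanisms soon face
different mempools, and the comparison of tips no longer applies block by
block. We leave open under what conditions a similar additive gap holds for
total welfare in that setting.

\end{document}
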